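# Client Drift Is Nearly Minimax Optimal: The Price of Heterogeneity in Federated Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $N$ heterogeneous agents, holding $n$ transitions each, can estimate their value functions. We only assume that their temporal difference (TD) solutions have spread $\Delta$; their dynamics may be unrelated. Drift-corrected methods such as SCAFFLSA solve the average of the agents' linear systems. We show that the squared error of this target can exceed $\Delta^2$ by a factor of the order of the effective horizon. In contrast, federated linear stochastic approximation (FedLSA) with *uncorrected* local training has linear speed-up and pays only $\Delta^2(1+1/(an))$ for heterogeneity, where $a$ is the contraction rate of TD(0). We prove that this is minimax optimal up to a logarithmic factor, unless learning alone is better. The lower bound covers centralized and personalized estimators. For reversible chains we close the logarithmic gap with local momentum: the exact price of heterogeneity is $\Delta^2(1+1/(an\log N))$.

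## 1 Introduction

In federated TD learning, $N$ agents in different environments evaluate a common policy. Agent $c$ faces a linear system $\bar A^c\theta=\bar b^c$, whose solution $\theta_\star^c$ encodes its value function. Mangold et al. [1] set out to find one function that approximates all of these value functions, and they choose the solution $\theta_\star$ of the averaged system. They compute how far local training moves FedLSA away from $\theta_\star$, and they design SCAFFLSA to cancel this *client drift*. Their guarantees, like later ones [2], concern the distance to $\theta_\star$. They do not say how close the output is to the agents' value functions, or how close any method can get.

We answer both questions in the i.i.d. model of [1]. Let $\gamma$ be the discount factor and $\nu$ a lower bound on the feature covariances. Put $a=(1-\gamma)\nu$ and $R^2=1/(\nu(1-\gamma)^2)$, and let $\Delta^2$ bound the variance of the vectors $\theta^c_\star$. A single agent needs about $1/a$ transitions to improve on a trivial estimate, so collaboration matters most when $an\le1$. Our contributions are as follows.

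- **Removing the drift can cost a factor of the horizon.** The squared error of $\theta_\star$ can be $\Delta^2/(4(1-\gamma))$, even with two states, common rewards and a common stationary distribution.
- **Uncorrected local training avoids this loss.** Its risk is $O\big(R^2/(Nan)+\Delta^2+\Delta^2/(an)\big)$ for all $N$ and $n$, with no burn-in and no logarithmic factor.
- **The term $\Delta^2/(an)$ is necessary up to a logarithm.** This holds even for estimators that see all the data and return a separate answer for each agent. It limits the speed-up to about $\min\{N,R^2/\Delta^2\}$.
- **The logarithm is real.** For reversible chains, undamped local momentum divides this term by $\log N$ and matches the lower bound up to absolute constants.

Table 1 collects these results. Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 give the upper bound, the lower bound and the momentum method. Longer proofs are in the appendix.

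**Table 1.** Worst-case squared distance to the agents' TD solutions. The last two rows assume $n\ge\log^2(eN)$, and the fourth row also assumes $N\ge(R/\Delta)^4$.

| Method | Risk |
|---|---|
| Averaged system, the target of [1, 2] (Prop. 4.1) | can be $\ge \frac{\Delta^2}{4(1-\gamma)}$, even with $n=\infty$ |
| No communication (Thm. 5.1 with $N=1$) | $\asymp \frac{R^2}{1+an}$ |
| Uncorrected FedLSA (Thm. 4.3) | $\lesssim \frac{R^2}{Nan}+\Delta^2+\frac{\Delta^2}{an}$ |
| Local momentum, reversible chains (Cor. 6.2) | $\lesssim \frac{R^2}{Nan}+\Delta^2+\frac{\Delta^2}{an\log (eN)}$ |
| Any estimator (Thm. 5.1) | $\gtrsim$ the smaller of rows 2 and 4 |

**Notations.** We write $\mathbb E_c$ for the average over $c\in[N]$, and $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Throughout, $h=1-\gamma$, $m=an$ and $\Lambda=\log(eN)$.

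## 2 Related Work

**Federated TD learning.** Control variates against client drift come from federated optimization [3, 4]. Wang et al. [5] analyzed federated TD(0) up to a heterogeneity bias, which [1] and [2] remove. Two recent works target the individual solutions. Zhang and Azizan [6] obtain a speed-up governed by the distance between the agents' sampling laws and objectives. Labbi, Mangold and Moulines [7] obtain linear speed-up when all $\bar A^c$ lie within $O(a)$ of their mean and the solutions are close. We assume no similarity between the matrices or between the sampling laws.

**Pooling and local training.** For strongly convex losses, with conditioning treated as a constant, Chen et al. [8] showed that the better of pooled and purely local estimation is minimax optimal. Our results imply that this alternative fails for TD learning by a factor of the horizon. The contrast between solving an averaged system and averaging solutions is classical for heterogeneous panels [9]. Charles and Konečný [10] showed that local steps define a better conditioned surrogate problem. Our server update is that of Reptile [11], and bounds in terms of the spread of task optima are familiar in meta-learning [12]. For a single chain, horizon-dependent approximation factors are studied in [13, 14]. To our knowledge, the optimal dependence of the heterogeneity cost on $n$ and $N$ was not known.

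**Moment matching.** Our lower bound uses the duality between moment matching and polynomial approximation. It is closest to the work of Wu and Yang [15] on support size, where a logarithmic gain in effective sample size also occurs; see also [16] on populations of parameters. Hard instances built from sticky states go back to [17].

## 3 Setting: Linear Systems and Policy Evaluation

### 3.1 Heterogeneous linear systems

Agent $c$ sees its system through random pairs $(A^c(Z),b^c(Z))$. Let $\varepsilon^c(Z)=A^c(Z)\theta_\star^c-b^c(Z)$ be the noise at its own solution.

**A1.** Agent $c$ holds $n$ i.i.d. observations $Z^c_1,\dots,Z^c_n$, with $\mathbb E A^c(Z)=\bar A^c$ and $\mathbb E b^c(Z)=\bar b^c$. Different agents are independent.

**A2.** There are $a\in(0,1]$ and $R>0$ such that, for all $c$ and $u$,
$$\langle u,\bar A^cu\rangle\ge a\|u\|^2,\qquad \mathbb E\|A^c(Z)u\|^2\le2\langle u,\bar A^cu\rangle,$$
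$$\|\theta_\star^c\|\le R,\qquad \mathbb E\|\varepsilon^c(Z)\|^2\le\sigma^2:=6aR^2 .$$

The first line follows from the stability assumption of [1], after multiplying the system by an admissible step size. The second line fixes the scale $R$.

We evaluate estimates $\hat\theta^1,\dots,\hat\theta^N$ by the loss
$$\mathcal L=\mathbb E_c\|\hat\theta^c-\theta_\star^c\|^2 .$$
Put $\bar\theta=\mathbb E_c\theta_\star^c$ and $\Delta_\star^2=\mathbb E_c\|\theta_\star^c-\bar\theta\|^2$. When all agents use the same vector $\theta$, the loss is
$$\mathcal L(\theta)=\Delta_\star^2+\|\theta-\bar\theta\|^2. \tag{1}$$

### 3.2 Heterogeneous TD learning

Under the common policy, agent $c$ has a transition kernel $P^c$, an invariant law $\mu^c$ and rewards in $[0,1]$. The agents share a known feature map $\varphi$. An observation $Z=(S,r,S')$ gives
$$A^c(Z)=\varphi(S)\big(\varphi(S)-\gamma\varphi(S')\big)^\top,\qquad b^c(Z)=r\,\varphi(S).$$
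The next two assumptions form the i.i.d. model of [1].

**TD1.** Each agent independently observes $n$ i.i.d. transitions with $S\sim\mu^c$ and $S'\sim P^c(\cdot\mid S)$.

**TD2.** We have $\|\varphi(s)\|\le1$ for all $s$, and $\Sigma^c:=\mathbb E_{\mu^c}[\varphi\varphi^\top]\succeq\nu I$ for all $c$.

**Claim 3.1.** *TD1 and TD2 imply A1 and A2 with $a=h\nu$ and $R^2=1/(\nu h^2)$. If $P^c$ is reversible with respect to $\mu^c$, then $\bar A^c$ is symmetric.*

The proof is in Appendix D. We define the minimax risk
$$\mathfrak R=\inf\sup\ \mathbb E[\mathcal L].$$
The supremum is over all problems, of any dimension, that satisfy TD1, TD2 and $\Delta_\star\le\Delta$. The infimum is over all possibly randomized estimators, and each $\hat\theta^c$ may depend on the data of every agent. We write $\mathfrak R_{\rm rev}$ for the same quantity restricted to reversible chains.

## 4 FedLSA without Drift Correction

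### 4.1 The averaged system and the drifted point

The point $\theta_\star=(\mathbb E_c\bar A^c)^{-1}\mathbb E_c[\bar A^c\theta^c_\star]$ gives agent $c$ the weight $\bar A^c$. A few agents with fast dynamics can therefore outweigh all the others.

**Proposition 4.1.** *Let $hN$ be a positive integer and $\nu\le1/2$. There is a two-state tabular problem, with common rewards and a common invariant law, such that*
$$\Delta_\star^2=\frac{\gamma^3}{2h}\qquad\text{and}\qquad\mathcal L(\theta_\star)\ge\frac{\Delta_\star^2}{4h}.$$

*Proof.* Take rewards $(1,0)$ and the uniform law, and let agent $c$ switch states with probability $\alpha_c$. With $u=(1,-1)$,
$$\theta_\star^c=\frac{\mathbf 1}{2h}+\frac{u}{2w_c},\qquad w_c=h+2\gamma\alpha_c .$$
The point $\theta_\star$ is given by the same formula with $\mathbb E_cw_c$ in place of $w_c$.

Let $hN$ agents have $\alpha_c=1/2$, so that $w_c=1$. Let the others have $\alpha_c=0$, so that $w_c=h$. Then $\mathbb E_cw_c=h(2-h)$ and $\Delta_\star^2=\frac12h\gamma(1/h-1)^2=\gamma^3/(2h)$. The second group alone contributes
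$$\frac\gamma2\Big(\frac1h-\frac1{h(2-h)}\Big)^2=\frac{\Delta_\star^2}{h(2-h)^2}$$
to $\mathcal L(\theta_\star)$. ∎

Scaling down the rewards gives the same ratio for any smaller $\Delta_\star>0$. In this example, the mixture of the agents' laws is the law of one chain with switching probability $h/2$. So any rule that uses only the mixture law, and is exact for identical agents, must return $\theta_\star$. To do better, one must use the knowledge of which samples came from the same agent.

Local training uses this knowledge. From $y_0=\theta$, an agent computes
$$y_k=y_{k-1}-\eta\big(A^c(Z_k)y_{k-1}-b^c(Z_k)\big),\qquad k=1,\dots,H. \tag{2}$$
FedLSA, as in [1], repeatedly replaces $\theta$ by the average of the agents' $y_H$. Its mean converges to a point $\theta_H$, and $\theta_H-\theta_\star$ is the bias computed in [1, Theorem 4.1].

**Proposition 4.2.** *Assume A1, A2 and $0<\eta\le1/4$. Then*
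$$\mathcal L(\theta_H)\le\frac{\Delta_\star^2}{1-(1-\eta a)^H}.$$

*Proof.* A2 and Jensen's inequality give $\|\bar A^cu\|^2\le2\langle u,\bar A^cu\rangle$. Hence
$$\|I-\eta\bar A^c\|^2\le1-\eta a. \tag{3}$$
The mean recursion is therefore a contraction. Its fixed point satisfies
$$\theta_H-\bar\theta=\mathbb E_c\big[(I-\eta\bar A^c)^H(\theta_H-\theta^c_\star)\big].$$
By Jensen's inequality and (3), $\|\theta_H-\bar\theta\|^2\le(1-\eta a)^H\mathcal L(\theta_H)$. Insert this in (1). ∎

Local training replaces the weight $\bar A^c$ by $I-(I-\eta\bar A^c)^H$, which caps the influence of fast agents. Canceling the drift removes this cap.

### 4.2 Risk with $n$ samples per agent

When $n$ is small, the longest available local run uses an agent's entire data set. We therefore let different agents serve in different rounds, and we damp the server step. We describe the server for a general *local rule*, which maps $\theta$ and a block of data to a vector $Y$.

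> **Algorithm 1: One-pass FedLSA**
>
> **Input:** a local rule; $B$ disjoint data blocks, with $B/N$ per agent; $\rho\in(0,1]$; an integer $K\ge1$.
>
> 1. Order the blocks uniformly at random. Set $\theta=0$, $T_0=\lceil24/\rho\rceil$ and $J=\lfloor\log_2(1+B/(KT_0))\rfloor$.
> 2. For $j=0,\dots,J-1$, repeat the following round $T_0$ times:
>    - apply the local rule from $\theta$ to each of the next $K2^j$ blocks, and average the results into $\bar Y$;
>    - set $\theta\leftarrow\frac56\theta+\frac16\bar Y$.
> 3. Return $\hat\theta=\theta$ to all agents.

The algorithm uses $KT_0(2^J-1)\le B$ blocks. It has no control variates and does not need to know $\Delta_\star$.

**Theorem 4.3.** *Assume A1 and A2. Let $H=\min\{n,\lceil1/a\rceil\}$, and give each agent $\lfloor n/H\rfloor$ blocks of size $H$. Run Algorithm 1 with $\rho=aH/16$, $K=2$ and the local rule $Y=y_H$ of (2) with $\eta=1/4$. Then*
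$$\mathbb E\,\mathcal L(\hat\theta)\lesssim\frac{R^2}{Nan}+\Delta_\star^2\Big(1+\frac1{an}\Big),$$
*and the number of rounds is $O\big((1+\frac1{an})\log(1+Nan)\big)$.*

The proof is in Appendix A. To illustrate it, take $\gamma\ge1/2$, $\nu=1/6$ and $n=\lceil1/a\rceil$ in Proposition 4.1. Algorithm 1 then has risk $O(1/h)$. The averaged system has loss of order $1/h^2$, which is also the worst-case risk without communication.

## 5 Minimax Risk of Federated TD Learning

For $\ell\ge1$, define
$$\Psi(\ell)=\min\Big\{\frac{R^2}{1+an},\ \ \frac{R^2}{Nan}+\Delta^2+\frac{\Delta^2}{an\,\ell}\Big\},\qquad \Lambda_n=\Lambda\Big(1+\frac{\Lambda^2}{n}\Big).$$

**Theorem 5.1.** *Let $\gamma\in[1/2,1)$ and $0<\nu\le1/6$. For all $N,n\ge1$ and $\Delta\ge0$,*
$$\Psi(\Lambda_n)\ \lesssim\ \mathfrak R_{\rm rev}\ \le\ \mathfrak R\ \lesssim\ \Psi(1).$$

For the upper bound, use the best of three estimators. The zero vector has risk at most $R^2$. Each agent running Algorithm 1 alone has risk $O(R^2/m)$, by Theorem 4.3 with $N=1$ and $\Delta_\star=0$. The third is Algorithm 1 run by all agents together. The lower bound is proved in Appendix B.

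The two bounds agree up to constants when $an\ge1$ or $N\le R^2/\Delta^2$. In general they differ by a factor $O(\Lambda_n)$, which is $O(\log (eN))$ when $n\ge\Lambda^2$.

In the hard instance, a rewarding state is linked to one of two other states. Most agents use the same link, and use it rarely. A small minority use either link much more often. Their rates are chosen so that the data are almost equally likely whichever link the majority uses. The minority is too small to create much spread, yet it makes every estimator wrong about the majority with constant probability.

**Corollary 5.2.** *Under the conditions of Theorem 5.1, there are absolute constants $C,c_0>0$ such that the following holds for $C\Delta\le\epsilon\le c_0R$, $\epsilon>0$. Algorithm 1 has risk at most $\epsilon^2$ when*
$$n\ge\frac{C}{a\epsilon^2}\Big(\frac{R^2}N+\Delta^2\Big).$$
*Conversely, $\mathfrak R\le\epsilon^2$ requires*
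$$n\ge\frac{c_0}{a\epsilon^2}\Big(\frac{R^2}N+\frac{\Delta^2}{\Lambda_n}\Big).$$

*Proof.* Sufficiency is Theorem 4.3. For necessity, one of the two terms in $\Psi(\Lambda_n)$ must be $O(\epsilon^2)$. The second term gives the claim directly. The first gives $m\gtrsim R^2/\epsilon^2$ because $\epsilon\le c_0R$, and this suffices because $\Delta\le R$. ∎

**Remark 5.3 (Value error).** Suppose that the value functions $V^c$ lie in the span of the features and that $\Sigma^c\preceq2\nu I$. Then $\mathbb E_c\|\varphi^\top\hat\theta^c-V^c\|^2_{L^2(\mu^c)}$ lies between $\nu\mathcal L$ and $2\nu\mathcal L$. The hard instances of Appendix B have both properties when $n\ge\Lambda/\nu$. In that range, the bounds of Theorem 5.1, multiplied by $\nu$, therefore hold for the value error over this subclass.

## 6 Local Momentum and the Exact Rate

The lower bound leaves room to gain a factor $\log N$. For symmetric systems, this gain is achieved by heavy-ball steps [18] with no friction. These steps move the mean quickly, while their variance grows exponentially. A large population of agents can average that variance away.

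> **Algorithm 2: Local rule with momentum**
>
> **Input:** $\theta$; the agent's $n$ observations; a gain $\ell\in[1,n/4]$. Set $H=\lfloor n/2\rfloor$ and $\beta=\ell/(2H)$.
>
> 1. Run (2) with $\eta=1/4$ on the first $H$ observations. Set $z_0=\frac1H\sum_{k<H}y_k$ and $p_0=0$.
> 2. For $k=1,\dots,H-1$, set
> $$p_k=p_{k-1}-\beta\big(A^c(Z_{H+k})z_{k-1}-b^c(Z_{H+k})\big),\qquad z_k=z_{k-1}+p_k.$$
> 3. Return $Y=\frac1H\sum_{k<H}z_k$.

**Theorem 6.1.** *Assume A1 and A2, with every $\bar A^c$ symmetric and $an\le1$. Run Algorithm 1 with one block per agent, the local rule of Algorithm 2, $\rho=\min\{1,\ell aH\}/40$ and $K=\lceil2080\,e^{5\ell}\rceil$. Then*
$$\mathbb E\,\mathcal L(\hat\theta)\lesssim e^{5\ell}\frac{R^2}{Nan}+\Delta_\star^2\Big(1+\frac1{an\,\ell}\Big).$$

The proof is in Appendix C.

**Corollary 6.2.** *Let $\gamma\in[1/2,1)$, $0<\nu\le1/6$, $n\ge\log^2(eN)$ and $N\ge(R/\Delta)^4$. Then*
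$$\mathfrak R_{\rm rev}\asymp\min\Big\{\frac{R^2}{1+an},\ \ \frac{R^2}{Nan}+\Delta^2+\frac{\Delta^2}{an\log(eN)}\Big\}.$$

*Proof.* The lower bound follows from Theorem 5.1, since $\Lambda_n\le2\Lambda$. So does the upper bound when $m>1$ or $\log N<20$.

Otherwise take $\ell=\frac1{20}\log N$, which lies in $[1,n/4]$. Since $R^2\le\Delta^2\sqrt N$,
$$e^{5\ell}R^2/N\le\Delta^2N^{-1/4}\lesssim\Delta^2/\Lambda .$$
Now use the better of Theorem 6.1 and the zero estimator. ∎

## 7 Conclusion

We characterized the minimax risk of heterogeneous federated TD learning up to a logarithm, and up to constants for reversible chains with many agents. Control variates are the appropriate tool when the averaged system is itself the goal. When the goal is the agents' value functions, they can lose a factor of the horizon, while uncorrected local training is nearly optimal.

Two questions remain open. We do not know whether the $\log N$ gain is achievable for non-reversible chains. Our minimax bounds also concern independent transitions only, and the rate for trajectories may differ. Proposition 4.1 does not depend on the sampling model.

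## A Analysis of One-Pass FedLSA

Call a local rule *$(\rho,K,v)$-regular* if each agent has a matrix $G^c$ with the following properties. For every $\theta$, with $e=\theta-\theta_\star^c$ and $g=\theta-Y$,
$$\mathbb Eg=G^ce,\qquad \rho\|e\|^2\le\langle e,G^ce\rangle,\qquad \|G^ce\|^2\le2\langle e,G^ce\rangle,\qquad \mathbb E\|g\|^2\le K\langle e,G^ce\rangle+v .$$

**Lemma A.1 (Server).** *With a $(\rho,K,v)$-regular rule and $\|\bar\theta\|\le R$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal L(\hat\theta)\le\frac{11\Delta_\star^2}\rho+\frac{50KR^2}{\rho B}+\frac{67v}{\rho^2B}.$$

*Proof.* **One round.** Consider a round with $M\ge K$ blocks. Condition on the ordering and on all earlier rounds. The current blocks are unused, so their updates $g$ are independent.

Put $x=\theta-\bar\theta$ and $d^c=\theta^c_\star-\bar\theta$, so that $x=e^c+d^c$. Let $\operatorname{avg}$ denote the average over the current blocks, and set
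$$\bar g=\operatorname{avg}g,\qquad U=\operatorname{avg}\langle e^c,G^ce^c\rangle,\qquad W=\operatorname{avg}\|d^c\|^2 .$$
Independence and regularity give
$$\mathbb E\|\bar g\|^2\le\operatorname{avg}\|G^ce^c\|^2+\frac{KU+v}M\le3U+\frac vM .$$
Since $2|\langle d^c,G^ce^c\rangle|\le\frac14\|G^ce^c\|^2+4\|d^c\|^2$, we also have
$$2\langle x,\mathbb E\bar g\rangle\ge\tfrac32U-4W .$$
The next error is $x^+=x-\bar g/6$. Using $U\ge\rho(\|x\|^2/2-W)$ and $\rho\le1$, we obtain
$$\mathbb E\|x^+\|^2\le\|x\|^2-\frac U6+\frac23W+\frac v{36M}\le\Big(1-\frac\rho{12}\Big)\|x\|^2+\frac56W+\frac v{36M}.$$

Now remove the conditioning. The owner of the block at any fixed position is uniform on $[N]$, so $\mathbb EW=\Delta_\star^2$. Hence $u=\max\{0,\mathbb E\|x\|^2-10\Delta_\star^2/\rho\}$ satisfies
$$u^+\le(1-\rho/12)\,u+\frac{v}{36M}.$$

**All rounds.** Let $u_j$ be the value of $u$ at the start of phase $j$, and put $b=v/(3\rho K)$. Since $(1-\rho/12)^{T_0}\le1/4$,
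$$u_{j+1}\le u_j/4+b\,2^{-j}.$$
As $u_0\le R^2$, induction gives $u_J\le(R^2+4b)2^{-J}$. Finally, $2^{-J}\le2KT_0/B\le50K/(\rho B)$. The result follows from (1). ∎

For the local analysis, fix an agent and drop the superscript on its matrices. Write $q(u)=\langle u,\bar Au\rangle$. By A2, for every $y$,
$$\mathbb E\|A(Z)y-b(Z)\|^2\le4q(y-\theta^c_\star)+2\sigma^2. \tag{4}$$

**Lemma A.2 (Local run).** *Run (2) with $\eta=1/4$. Put $e_k=y_k-\theta_\star^c$, $e=e_0$ and $G_k=I-(I-\bar A/4)^k$. Then $\mathbb E[\theta-y_k]=G_ke$, and*
$$\mathbb E\|y_k-\theta\|^2+\frac14\sum_{j<k}\mathbb E\,q(e_j)\le2\langle e,G_ke\rangle+\frac{k\sigma^2}8 .$$

*Proof.* The formula for the mean follows from independence. Expanding the square and using (4),
$$\mathbb E\|e_{j+1}\|^2\le\mathbb E\|e_j\|^2-\tfrac14\mathbb E\,q(e_j)+\sigma^2/8 .$$
Sum over $j<k$, and use the identity $\mathbb E\|e_k-e\|^2=\mathbb E\|e_k\|^2-\|e\|^2+2\langle e,G_ke\rangle$. ∎

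*Proof of Theorem 4.3.* Take $G=G_H$. By (3),
$$2\langle e,Ge\rangle=\|Ge\|^2+\|e\|^2-\|(I-G)e\|^2\ge\|Ge\|^2+\big(1-\exp(-aH/4)\big)\|e\|^2 .$$
Since $aH\le2$, we have $1-\exp(-aH/4)\ge aH/8$. Together with Lemma A.2, this shows that the rule is $(\rho,2,v)$-regular with $\rho=aH/16$ and $v=aHR^2$.

Moreover, $\rho\ge\min\{1,m\}/16$ and $v/\rho=16R^2$. Since $Nn/(2H)\le B\le Nn/H$, we also have $Nm/32\le\rho B\le Nm/16$. Lemma A.1 now gives the risk bound. The number of rounds is $JT_0\lesssim\rho^{-1}\log(1+\rho B)$. ∎

## B Proof of the Lower Bound

We prove the three bounds
$$\mathfrak R_{\rm rev}\gtrsim\min\Big\{R^2,\frac{R^2}{Nm}\Big\},\qquad \mathfrak R_{\rm rev}\gtrsim\min\Big\{\frac{R^2}{1+m},\Delta^2\Big\},\qquad \mathfrak R_{\rm rev}\gtrsim\min\Big\{R^2,\frac{\Delta^2}{m\Lambda_n}\Big\}. \tag{5}$$
Their right-hand sides sum to at least $\Psi(\Lambda_n)$, so they imply the lower bound of Theorem 5.1.

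### B.1 A family of reversible environments

Let $D=\lfloor1/(6\nu)\rfloor\ge1$, so that
$$R^2/12\le D/h^2\le R^2/6 .$$
There is an absorbing state $\mathsf o$ with feature $0$. For each $i\in[D]$ there are three further states $\mathsf g_i,\mathsf x_i^+,\mathsf x_i^-$, and the features of these $3D$ states are the canonical basis vectors. The reward is $r_0\in(0,1]$ at each $\mathsf g_i$ and zero elsewhere. It is the same for all agents and is known to the estimator.

An environment is specified by signs $s_i\in\{\pm1\}$ and flows $f_i\ge0$ with $\sum_if_i\le1/2$. Write $[u,u']$ for the point mass at the transition $(u,u')$. The law of $(S,S')$ is
$$F=\nu\sum_{u\ne\mathsf o}[u,u]+(1-3D\nu)[\mathsf o,\mathsf o]+\sum_{i}f_iQ_i^{s_i},\qquad Q_i^s=\tfrac12[\mathsf g_i,\mathsf x_i^s]+\tfrac12[\mathsf x_i^s,\mathsf g_i]-[\mathsf o,\mathsf o].$$
This is a symmetric probability measure, so it defines a stationary reversible chain. The feature covariance is diagonal, with entries in $[\nu,\nu+\max_if_i/2]$, so TD2 holds. The state $\mathsf o$ has value zero. Hence the value function lies in the span of the features and equals the TD solution $\theta$.

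The pair $\{\mathsf g_i,\mathsf x_i^{s_i}\}$ is a two-state chain with switching probability $f_i/(2\nu+f_i)$. Solving its Bellman equations gives
$$\theta(\mathsf x_i^{s_i})=\frac{r_0}h\,w(f_i),\qquad \theta(\mathsf g_i)=\frac{r_0}h\big(1-w(f_i)\big),\qquad \theta(\mathsf x_i^{-s_i})=0, \tag{6}$$
where
$$w(f)=\frac{\gamma f}{2a+(1+\gamma)f}\in[0,1/2].$$

### B.2 The first two bounds

We use Assouad's method. Take $r_0=1$, all signs equal to $+1$, and $\epsilon\in[0,1]$. Agent $c$ has flows $f_{ci}=a(1+\epsilon\omega_{ci})$, where $\omega_{ci}\in\{0,1\}$. Its flows sum to at most $2aD\le1/6$, so $F(\mathsf o,\mathsf o)\ge1/3$.

On $[a,2a]$ we have $1/(36a)\le w'\le1/(2a)$. Flipping $\omega_{ci}$ therefore moves the coordinate $\theta_\star^c(\mathsf x_i^+)$ by at least $\epsilon/(36h)$ and at most $\epsilon/(2h)$. The Kullback–Leibler divergence between the two laws of one transition is at most their $\chi^2$ divergence. This is at most $(a\epsilon)^2(1/a+3)\le2a\epsilon^2$.

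Suppose that flipping one bit changes the law of the whole data set by a divergence of at most $1/2$. By Pinsker's inequality, any test of that bit then errs with probability at least $1/4$ under the uniform prior, even if the other bits are revealed. The corresponding coordinate has mean squared error at least $\frac14(\epsilon/(72h))^2$. Summing over $i$ and averaging over $c$ gives Bayes risk $\gtrsim\epsilon^2R^2$. We apply this twice.

- Let all agents share the same independent uniform bits $\omega_i$. Then $\Delta_\star=0$ and the divergence is at most $2Nm\epsilon^2$. The choice $\epsilon^2=\min\{1,1/(4Nm)\}$ gives the first bound in (5).
- Let all $\omega_{ci}$ be independent and uniform. Then $\Delta_\star^2\le2D(\epsilon/(2h))^2\le\epsilon^2R^2$ and the divergence is at most $2m\epsilon^2$. The choice $\epsilon^2=\min\{1,1/(4m),\Delta^2/R^2\}$ gives the second bound.

### B.3 A minority that hides the majority

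**Lemma B.1.** *Let $L\ge1$ be an integer and $0<f_0\le\lambda/(4L^2)$. There is a finitely supported random pair $(\tau,f)\in\{\pm1\}\times[0,\lambda]$ such that*
$$\mathbb E[\tau f^j]=0\quad(1\le j\le L),\qquad \mathbb Ef\le18f_0,\qquad \mathbb P\big((\tau,f)\ne(1,f_0)\big)\le\frac{68f_0L^2}\lambda .$$

*Proof.* Let $\mathsf l_0,\dots,\mathsf l_{2L}$ be the Lagrange basis at the nodes $t_k=\lambda k^2/(2L)^2$, $0\le k\le2L$. Since $f_0\le t_1$, for $k\ge1$ we have
$$|\mathsf l_k(f_0)|\le\frac{f_0}{t_k}\prod_{\substack{1\le i\le2L\\ i\ne k}}\frac{i^2}{|i^2-k^2|}=\frac{f_0}{t_k}\cdot\frac{2\,((2L)!)^2}{(2L-k)!\,(2L+k)!}\le\frac{2f_0}{t_k}.$$

Let $\Phi$ be the Fejér polynomial of degree $L-1$, defined by
$$\Phi(\lambda\sin^2u)=\Big(\frac{\sin Lu}{L\sin u}\Big)^2 .$$
Then $0\le\Phi(t_k)\le\lambda/(L^2t_k)=4/k^2$. Write $f_0=\lambda\sin^2u$ with $u\in(0,\pi/2]$. Then $\sin u\le1/(2L)$, so $Lu\le\pi/4$. It follows that $\sin Lu\ge0.9Lu\ge0.9L\sin u$, and hence $\Phi(f_0)\ge4/5$.

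For $1\le j\le L$, the polynomial $t^j\Phi(t)$ has degree less than $2L$ and vanishes at $t_0=0$. Interpolating it at $f_0$ gives
$$f_0^j=\sum_{k\ge1}c_kt_k^j,\qquad c_k=\frac{\mathsf l_k(f_0)\Phi(t_k)}{\Phi(f_0)},\qquad |c_k|t_k\le\frac{10f_0}{k^2}.$$
Therefore $\sum_k|c_k|t_k\le17f_0$ and $\sum_k|c_k|\le17f_0/t_1=68f_0L^2/\lambda$.

Give weight $1$ to the point $(1,f_0)$ and weight $|c_k|$ to the point $(-\operatorname{sign}c_k,t_k)$, and normalize. The total weight is at least $1$, so all three properties follow. ∎

### B.4 The third bound

Assume $\Delta>0$, and set
$$L=\lceil\log(40N)\rceil,\qquad\lambda=\min\Big\{\frac L{16n},\frac1{8L}\Big\},\qquad f_0=\frac a{24},\qquad p=\frac{68f_0L^2}\lambda .$$
Then $Ne^{-L}\le1/40$ and $L\le5\Lambda$. Also $p\le3a(16nL+8L^3)\lesssim m\Lambda_n$.

If $p>1/10$, then $\Delta^2/(m\Lambda_n)\lesssim\Delta^2$. In this case the last summand of $\Psi(\Lambda_n)$ is dominated by $\Delta^2$, so the first two bounds in (5) already prove the theorem and the third is not needed. We therefore prove the third bound for $p\le1/10$, where Lemma B.1 applies.

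**The prior.** Set $r_0^2=\min\{1,\Delta^2/(2pR^2)\}$. Draw independent uniform signs $\omega_1,\dots,\omega_D$, and independent copies $(\tau_{ci},f_{ci})$ of the pair in Lemma B.1. Agent $c$ receives the signs $\omega_i\tau_{ci}$ and the flows $f_{ci}$. If its flows sum to more than $1/2$, its environment is built with zero flows instead. Call $(c,i)$ *typical* if $(\tau_{ci},f_{ci})=(1,f_0)$.

We have $\mathbb E\sum_if_{ci}\le18Df_0\le h/8\le1/16$. Since $e^t\le1+2t$ on $[0,1]$, Chernoff's bound gives
$$\mathbb P\Big(\sum_if_{ci}>\frac14\Big)\le\exp\Big(-\frac1{4\lambda}+\frac1{8\lambda}\Big)\le e^{-L}. \tag{7}$$
Let $\mathcal G$ be the event that every agent's flows sum to at most $1/4$ and that at most $10pND$ pairs are atypical. By (7) and Markov's inequality, $\mathbb P(\mathcal G^c)\le1/40+1/10=1/8$.

On $\mathcal G$, compare each $\theta^c_\star$ with the solution for the signs $\omega_i$ and flows $f_0$. By (6), a typical pair contributes nothing to the squared distance, and an atypical pair contributes at most $3(r_0/(2h))^2\le r_0^2/h^2$. Hence
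$$\Delta_\star^2\le10pD\,r_0^2/h^2\le2pR^2r_0^2\le\Delta^2 .$$
So every problem in $\mathcal G$ is admissible.

**The signs cannot be recovered.** Fix $i$, and reveal all prior variables with index $i'\ne i$. By (7), with probability at least $39/40$, every agent satisfies $\sum_{i'\ne i}f_{ci'}\le1/4$. Work on this event. No agent's flows are then reset, because $\lambda\le1/4$.

Given also $\omega_i$, the agents' data sets are independent. The data set of agent $c$ has law
$$\mathbb E_{\tau,f}\big(F_0+fQ_i^{\omega_i\tau}\big)^{\otimes n},$$
where $F_0$ is its transition law with $f_{ci}=0$. Expand
$$(F_0+fQ_i^s)^{\otimes n}=\sum_{j=0}^nf^jM_j^s .$$
Then $M_0^+=M_0^-$. Since $\|F_0\|_1=1$ and $\|Q_i^s\|_1=2$, we have $\|M_j^s\|_1\le\binom nj2^j$.

The laws under $\omega_i=+1$ and $\omega_i=-1$ differ by
$$\sum_{j\ge1}\mathbb E[\tau f^j]\,(M_j^+-M_j^-).$$
The terms with $j\le L$ vanish. The total variation distance is thus at most
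$$\sum_{j>L}\binom nj(2\lambda)^j\le\sum_{j>L}\Big(\frac{2en\lambda}L\Big)^j\le\sum_{j>L}\Big(\frac e8\Big)^j\le e^{-L}.$$
For all $N$ agents together, it is at most $1/40$. Any guess of $\omega_i$ is therefore wrong with probability at least $\frac12(39/40)^2\ge0.475$.

**From testing to estimation.** Given any estimator, let $\hat\omega_{ci}$ be the sign of $\hat\theta^c(\mathsf x_i^+)-\hat\theta^c(\mathsf x_i^-)$, with ties broken arbitrarily. Then
$$\mathbb P\big(\hat\omega_{ci}\ne\omega_i,\ (c,i)\text{ typical},\ \mathcal G\big)\ge0.475-0.1-0.125=\tfrac14 .$$
On this event, (6) gives
$$\theta_\star^c(\mathsf x_i^{\omega_i})-\theta_\star^c(\mathsf x_i^{-\omega_i})=\frac{r_0}{h}w(f_0)=\frac{r_0}h\cdot\frac{\gamma}{49+\gamma}\ge\frac{r_0}{100h},$$
while the estimated difference is nonpositive. These two coordinates then carry a squared error of at least $\frac12(r_0/(100h))^2$.

The event $\mathcal G$ depends only on the prior variables. The worst-case risk is therefore at least
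$$\mathbb E[\mathcal L\,\mathbf 1_{\mathcal G}]\ge\frac D8\Big(\frac{r_0}{100h}\Big)^2\gtrsim r_0^2R^2=\min\Big\{R^2,\frac{\Delta^2}{2p}\Big\}\gtrsim\min\Big\{R^2,\frac{\Delta^2}{m\Lambda_n}\Big\}.$$
This completes the proof of Theorem 5.1. ∎

For Remark 5.3, note that $2a\le\nu$, and that $\lambda\le\nu$ when $n\ge\Lambda/\nu$. All flows used above are then at most $\nu$, so $\Sigma^c\preceq2\nu I$.

## C Analysis of Local Momentum

Fix an agent and keep the notation of Appendix A. By A2, the symmetric matrix $\bar A$ has spectrum in $[a,2]$. Since $1\le\ell\le n/4$, we have $H\ge2$, $H\ge n/3$ and $\beta\|\bar A\|\le1$.

**Lemma C.1 (Mean).** *Algorithm 2 satisfies $\mathbb E[\theta-Y]=Ge$, where $G=\mathsf G(\bar A)$ for a polynomial $\mathsf G$ such that*
$$\tfrac1{40}\min\{1,\ell Hx\}\le\mathsf G(x)\le2\qquad\text{for all }x\in[a,2].$$

*Proof.* Work along an eigenvector of $\bar A$ with eigenvalue $x$. Step 1 multiplies the mean error by $P_1=\frac1H\sum_{k<H}(1-x/4)^k\in[0,1]$.

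In step 2, the multipliers satisfy $t_{k+1}=(2-\beta x)t_k-t_{k-1}$ with $t_{-1}=t_0=1$. Write $\beta x=2-2\cos\omega$ with $\omega\in(0,\pi/3]$. Then $t_k=\cos((k+\frac12)\omega)/\cos(\omega/2)$. The average over $k<H$ is
$$P_2=\frac{\sin H\omega}{H\sin\omega}=\frac1H\sum_{j<H}\cos\big((H-1-2j)\omega\big)\in[-1,1].$$

If $H\omega>\pi$, then $H\sin\omega\ge2$, so $P_2\le1/2$. Otherwise we use $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ and $\omega^2\ge\beta x$ to get
$$1-P_2\ge\frac{2\omega^2}{\pi^2}\cdot\frac{H^2-1}3\ge\frac{H^2\beta x}{20}=\frac{\ell Hx}{40}.$$
Finally, $\mathsf G=1-P_1P_2$ lies between $\min\{1,1-P_2\}$ and $2$. ∎

**Lemma C.2 (Second moment).** *Put $\Xi=80\langle e,Ge\rangle+H\sigma^2/8$. Then $\mathbb E\|Y-\theta\|^2\le26\exp(5\ell)\,\Xi$.*

*Proof.* **Step 1.** For $k\le H$, Lemma C.1 gives $1-(1-x/4)^k\le\min\{1,Hx\}\le40\,\mathsf G(x)$. Hence $G_k\preceq40G$. Lemma A.2 and convexity then give
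$$\mathbb E\|z_0-\theta\|^2\le\Xi,\qquad\mathbb E\,q(z_0-\theta_\star^c)\le4\Xi/H. \tag{8}$$

**Step 2.** Put $\tilde z_k=z_k-\theta_\star^c$, and consider the quadratic form
$$\mathcal E(p,z)=\|p\|^2+\beta q(z)-\beta\langle p,\bar Az\rangle .$$
It has three properties.

- Since $\beta\|\bar A\|\le1$, we have $\mathcal E(p,z)\ge\frac12\big(\|p\|^2+\beta q(z)\big)$.
- The noiseless step $p'=p-\beta\bar Az$, $z'=z+p'$ preserves $\mathcal E$. Indeed, along an eigenvector,
$$\mathcal E(p',z')=p'^2+\beta x\,z'z=p'p+\beta xz^2=\mathcal E(p,z).$$
- For every $\xi$, we have $\mathcal E(\xi,\xi)=\|\xi\|^2$.

The actual step is the noiseless step plus $-\beta(\xi_k,\xi_k)$, where $\xi_k$ is conditionally centered. By (4), its conditional second moment is at most $4q(\tilde z_k)+2\sigma^2$. Hence $E_k=\mathbb E\,\mathcal E(p_k,\tilde z_k)$ satisfies
$$E_{k+1}=E_k+\beta^2\,\mathbb E\|\xi_k\|^2\le(1+8\beta)E_k+2\beta^2\sigma^2 .$$
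By (8), $E_0\le2\ell\,\Xi/H^2$. Also $2H\beta^2\sigma^2\le4\ell^2\Xi/H^2$ and $8\beta H=4\ell$. So for $k<H$,
$$E_k\le6\ell^2\exp(4\ell)\,\Xi/H^2 .$$

Since $z_k-z_0=\sum_{j\le k}p_j$ and $\mathbb E\|p_j\|^2\le2E_j$, we get $\mathbb E\|z_k-z_0\|^2\le12\ell^2\exp(4\ell)\,\Xi$. By convexity the same bound holds for $Y-z_0$. Combining it with (8) and $\ell^2\le\exp(\ell)$ proves the lemma. ∎

*Proof of Theorem 6.1.* By Lemma C.1, $G$ is symmetric and $\rho I\preceq G\preceq2I$. Together with Lemma C.2, this shows that the rule is $(\rho,K,v)$-regular with $v=20e^{5\ell}aHR^2$.

Since $m\le1$ and $n/3\le H\le n$, we have $\rho\ge\min\{1,\ell m\}/120\ge m/120$ and $v\le20e^{5\ell}mR^2$. Apply Lemma A.1 with $B=N$. ∎

## D Verifying the Assumptions for TD Learning

*Proof of Claim 3.1.* Inequalities of this type are standard; see, for example, [13, 19]. A1 is immediate from TD1.

Fix $u$, and put $X=\varphi(S)^\top u$ and $X'=\varphi(S')^\top u$. By stationarity, $\mathbb EX^2=\mathbb EX'^2$. Therefore
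$$\langle u,\bar A^cu\rangle=\mathbb EX^2-\gamma\,\mathbb E[XX']\ge h\,\mathbb EX^2\ge a\|u\|^2,$$
$$\mathbb E\|A^c(Z)u\|^2\le\mathbb E(X-\gamma X')^2=2\langle u,\bar A^cu\rangle-(1-\gamma^2)\mathbb EX^2\le2\langle u,\bar A^cu\rangle .$$

Now take $u=\theta_\star^c$. Then
$$h\,\mathbb EX^2\le\langle u,\bar A^cu\rangle=\mathbb E[rX]\le(\mathbb EX^2)^{1/2}.$$
It follows that $\mathbb EX^2\le h^{-2}$. Hence $\|\theta_\star^c\|^2\le1/(\nu h^2)=R^2$ and $\langle u,\bar A^cu\rangle\le1/h$. Consequently,
$$\mathbb E\|\varepsilon^c(Z)\|^2\le2\,\mathbb E\|A^c(Z)u\|^2+2\le\frac4h+2\le\frac6h=6aR^2 .$$

Finally, under reversibility $(S,S')$ and $(S',S)$ have the same law. So $\mathbb E[\varphi(S)\varphi(S')^\top]$ is symmetric, and hence so is $\bar A^c$. ∎
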